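# Sharp bounds on the price of causality in Wiener filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time estimate of a signal can use only past measurements, so it is less accurate than an off-line estimate. The off-line error can be read off the spectra, but for non-rational spectra the real-time error is usually found numerically. We bound the ratio of the two errors, for linear estimation of the present value of a stationary signal, by the spectral slopes alone. For one signal in uncorrelated noise of any colour, with a signal-to-noise ratio of log–log slope at most $\alpha$ in magnitude, the worst case is exactly a scale-free ratio. For any number of correlated channels with a real joint spectrum whose local exponents differ by at most $\alpha$, an explicit filter that needs no spectral factorization loses at most a factor $e^{\pi\alpha/2}$. The best possible factor for this class is asymptotic to $e^{4\mathcal C\alpha/\pi}/(8\alpha)$ as $\alpha\to\infty$, where $\mathcal C$ is Catalan's constant. These bounds hold frequency by frequency. If the exponents also lie in $[0,a]$ with $a>1$, the ratio of error variances is at most $(1+\sqrt2)^2a$. For positive sums of power laws with such exponents it is at most $a$, which is sharp.

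---

**Introduction.** The theory of Kolmogorov and Wiener [1,2] provides two optimal filters. The acausal filter sees the whole record and is a ratio of spectra. The causal filter sees only the past and requires a Wiener–Hopf factorization. Kryhin, Mouzykantskii and Sudhir [3] recently gave a convergent algorithm for the causal filter of a single channel with scale-free noise, and compared it with the acausal filter in an example. Their guarantees say how fast the algorithm approaches the causal optimum. They leave open how good that optimum is, and which feature of the noise decides it.

Precise answers exist in special settings. In white noise, the Yovits–Jackson formula gives the causal error [4,5], and there are general relations between the two errors [6,7]. For models driven by fractional Brownian motions, the causal error is known in closed form for certain pairs of Hurst exponents [8]. For a given rational system, the worst-case ratio can be computed from Riccati equations, as in robust stabilization [9,10] and competitive control [11]. For general scalar spectra, interpolation theorems for weighted Hardy spaces [12] make the ratio finite when the logarithm of the signal-to-noise ratio has bounded mean oscillation, but do not give its sharp size.

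We obtain sharp bounds that hold over whole classes of non-rational spectra. For one signal in uncorrelated noise, a single filter designed for scale-free data serves every problem of no greater slope, after an analytic change of the frequency variable. The same argument covers passive distributed systems. For many correlated channels with a real joint spectrum, we build a causal filter by averaging the acausal one over frequency scales. We then show that correlations and extra channels do not raise the worst case, to leading order as the slope grows. Finally, we extend the linear dependence on the exponent, familiar from white noise, to real multichannel spectra that decrease with frequency.

**The price of causality.** Let $x$ be a real scalar process, to be estimated from real observations $y=(y_1,\dots,y_d)$. The processes are jointly weak-stationary, with a positive definite joint spectral matrix $S(\omega)$. It satisfies $S(-\omega)=S(\omega)^\star$, where $\star$ is entrywise conjugation. As in Ref. [3], $S$ need not be integrable.

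A filter is a column $h$ of $d$ transfer functions. With $e=(1,-h)$, its error spectrum is
$$
S_{\varepsilon\varepsilon}[h]=e^\dagger Se=S_0+(h-h_0)^\dagger S_{yy}(h-h_0). \tag{1}
$$
Here $h_0=S_{yy}^{-1}S_{yx}$ is the acausal Wiener filter and $S_0=S_{xx}-S_{xy}S_{yy}^{-1}S_{yx}$ is its error spectrum.

Put $z=-i\omega$. A filter is *causal* if its entries belong to the Smirnov class of the half plane $\operatorname{Re}z>0$, that is, if they are quotients of bounded analytic functions by bounded outer functions. This class contains the bounded and the square-integrable causal filters, and all powers of $z$. Averaging $h(z)$ with $h(z^\star)^\star$ makes the impulse response real and, by convexity, preserves every bound below.

The optimal causal and acausal error variances are
$$
V_c=\inf_{h\ \rm causal}\int S_{\varepsilon\varepsilon}[h]\frac{d\omega}{2\pi},\qquad V_a=\int S_0\frac{d\omega}{2\pi}.
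$$
We define the *price of causality* by a comparison at each frequency:
$$
\Pi[S]=\inf_{h\ \rm causal}\ \operatorname*{ess\,sup}_\omega\ \frac{S_{\varepsilon\varepsilon}[h](\omega)}{S_0(\omega)}. \tag{2}
$$
Thus $V_a\le V_c\le\Pi V_a$. The price does not change when $S$ is multiplied by a positive scalar function, which we call its *colour*.

**Signal in uncorrelated noise.** Let $y=x+n$, with $x$ and $n$ uncorrelated scalars, and let $\rho=S_{xx}/S_{nn}$. The price then depends only on $\rho$. For $\alpha>0$, let $\Lambda(\alpha)$ be the price of the scale-free ratio $\rho=|\omega|^{-\alpha}$. It is finite by Theorem 3 below, whose proof is independent of this section. Throughout, $m=\alpha/2$.

**Theorem 1.** *Suppose that either*

*(i) $\log\rho$ is an $\alpha$-Lipschitz function of $\log\omega$, or, more generally,*

*(ii) $\rho=|G|^2$, where $G$ is analytic and zero-free in $\operatorname{Re}z>0$, with $|\arg G|\le\pi\alpha/4$ for a continuous branch of the argument.*

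*Then a bounded causal filter, depending only on $\rho$ and $\alpha$, satisfies*
$$
S_{\varepsilon\varepsilon}[h](\omega)\le\Lambda(\alpha)\,S_0(\omega)
$$
*almost everywhere. In particular $V_c\le\Lambda(\alpha)V_a$. The constant in this last inequality cannot be lowered, even under (i) and with $x,n$ of finite variance.*

We prove the upper bound under (ii) here. Since $S_0=S_{xx}/(1+\rho)$,
$$
\frac{S_{\varepsilon\varepsilon}[h]}{S_0}=(1+|G|^2)\big(|1-h|^2+|h/G|^2\big)=\|J\|^2,\qquad
J=\begin{pmatrix}1\\G\end{pmatrix}\begin{pmatrix}1-h& h/G\end{pmatrix}. \tag{3}
$$
First take $G=z^{-m}$. For causal $h$, the entries of $J$ are in the Smirnov class, so a bound on $\|J\|$ on the frequency axis holds throughout the half plane. Montel's theorem then gives an optimal filter $h_\alpha$, whose matrix obeys
$$
\|J_\alpha(z)\|^2\le\Lambda(\alpha),\qquad \operatorname{Re}z>0. \tag{4}
$$
Now let $G$ satisfy (ii). If $G$ is constant, then $h_0$ is already causal. Otherwise $\psi=G^{-1/m}$ maps the open half plane into itself, and we set
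$$
h=h_\alpha\circ\psi. \tag{5}
$$
Since $\psi^{-m}=G$, the matrix of this filter is $J_\alpha\circ\psi$, which obeys Eq. (4). Taking boundary values proves the bound.

That (i) implies (ii) is Bode's gain–phase relation [14]. This implication and the sharpness of the constant are proved in Supplemental Information B. Substituting a positive-real function for the frequency is a classical device of network synthesis. Here it extends the multiplicative symmetry of Ref. [3] to one that acts on the frequency variable itself.

For even $\alpha$, Eq. (3) is the robust stabilization problem for a chain of $m$ integrators. The formula of Glover and McFarlane [9] gives $\Lambda=1+\lambda_{\max}(XZ)$, where $X$ and $Z$ solve the control and filter Riccati equations. For $m=1,2,3$,
$$
X=Z=(1),\qquad \begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix},\qquad\begin{pmatrix}2&2&1\\2&3&2\\1&2&2\end{pmatrix},
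$$
so that
$$
\Lambda(2)=2,\qquad\Lambda(4)=4+2\sqrt2,\qquad\Lambda(6)=18+12\sqrt2 .
$$
For example, if the signal-to-noise ratio never changes faster than 20 dB per decade, causality costs at most a factor of two, whatever the colour.

**Passive distributed systems.** Condition (ii) constrains a phase, so it allows arbitrarily narrow resonances. It also has a version for several ports. Let $Y(z)$ be a passive $d\times d$ response: analytic with $Y+Y^\dagger>0$ in $\operatorname{Re}z>0$, and real for $z>0$.

**Theorem 2.** *Let $G=z^{-c}Y$ with $c$ real. Suppose $x=G\xi$ and $y=x+n$, where $\xi$ and $n$ are uncorrelated and both have spectral matrix $w(\omega)I$ for a positive scalar $w$. Then there is a bounded causal filter for the vector $x$ whose error spectral matrix is, almost everywhere, at most $\Lambda(2+2|c|)$ times that of the acausal Wiener filter.*

The proof, in Supplemental Information B, substitutes a matrix for $\psi$ in Eq. (5).

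As an example, take the displacement of a passive mechanical structure, measured where a random force acts. Suppose the ratio of the force spectrum to the sensor noise spectrum is proportional to $|\omega|^{-p}$, with $p\ge0$. Then $c=1+p/2$, and the price is at most $\Lambda(4+p)$ for any number of modes and any passive damping law. A free mass attains this value.

Theorem 1 also has a control version. Consider a scalar plant $G$ as in (ii), with a disturbance added to its input, and take as cost the total energy of the output and the control. Under the feedback $h/[(1-h)G]$, the four closed-loop transfer functions are the entries of $J$, so the loop is stable. For every finite-energy disturbance, the cost is at most $\Lambda(\alpha)$ times that of the best control chosen with advance knowledge of the disturbance.

**A causal filter without factorization.** We now allow any number of channels and correlations between signal and noise. The data have *spread at most $\alpha$* if, for some choice of colour, $S$ is locally absolutely continuous on $(0,\infty)$ and
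$$
\beta(\omega)\,S\le-\omega\frac{dS}{d\omega}\le(\beta(\omega)+\alpha)\,S \tag{6}
$$
almost everywhere, for some measurable scalar $\beta$. In words, at each frequency the local spectral exponents of all fixed linear combinations of $x,y_1,\dots,y_d$ lie in an interval of length $\alpha$. For one signal in uncorrelated noise, this is condition (i).

The data are *reversible* if $S$ is real, so that their correlations are invariant under time reversal. Write
$$
\gamma=4\mathcal C/\pi=1.166\ldots,
$$
where $\mathcal C$ is Catalan's constant.

**Theorem 3.** *Let the data be reversible, with spread at most $\alpha$. Let $k$ be analytic in the strip $|\operatorname{Im}\zeta|<\pi/2$, continuous on its closure and real on the real line. Suppose $k(\zeta)=O(e^{-(m+1)|\operatorname{Re}\zeta|})$ and $\int_{\mathbb R}k=1$. Then*
$$
h(z)=\int_0^\infty k\Big(\log\frac z\nu\Big)\,h_0(\nu)\,\frac{d\nu}{\nu} \tag{7}
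$$
*is causal, and*
$$
\frac{S_{\varepsilon\varepsilon}[h]}{S_0}\le\Big(\int_{\mathbb R}|k(t+i\pi/2)|\cosh(mt)\,dt\Big)^2. \tag{8}
$$
*For the Gaussian density of variance $\pi/\alpha$, the right side equals $e^{\pi\alpha/2}$. For the kernel in Eq. (C3), it is asymptotic to $(\alpha/2)e^{\gamma\alpha}$ as $\alpha\to\infty$.*

The kernel depends only on $\alpha$, and the bound does not depend on $d$. Equation (7) needs neither a factorization nor a Toeplitz system. Averaging over dilations in this way resembles Stein's extension operator [15]. The proof is in Supplemental Information C.

**The worst case for any number of channels.** Let $\Lambda_*(\alpha)$ be the supremum of $\Pi[S]$ over all $d$ and all reversible data of spread at most $\alpha$. We have shown that $\Lambda(\alpha)\le\Lambda_*(\alpha)\le e^{\pi\alpha/2}$.

The first inequality can be strict. Take $d=1$, $S_{yy}=S_0=1$ and $h_0=m\log|\omega|$. These data have spread $\alpha$, and $h_0$ differs from the causal function $m\log z$ by $(i\pi m/2)\operatorname{sgn}\omega$. The function $\operatorname{sgn}\omega$ is at distance one from $H^\infty$, so $\Pi=1+(\pi\alpha/4)^2$. At $\alpha=2$ this exceeds $\Lambda(2)$. The relative difference between the two worst cases nevertheless vanishes for steep spectra.

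**Theorem 4.** *As $\alpha\to\infty$,*
$$
\Lambda_*(\alpha)\sim\Lambda(\alpha)\sim\frac{e^{\gamma\alpha}}{8\alpha}. \tag{9}
$$

The exponent $\gamma$ was found by Kalyabin [13] for the best Sobolev extension from a half line, a problem corresponding to pure powers with even $\alpha$. The main content of Theorem 4 is the upper bound, which is uniform over spectra and dimensions. By the last part of Theorem 1, Eq. (9) also describes the supremum of $V_c/V_a$ over this class.

The proof, in Supplemental Information D, splits $h_0$ into steps in log-frequency. A step is expensive only if the local exponent of $S_0$ lies near one end of the interval in Eq. (6) below the step, and near the other end above it. Two neighbouring steps cannot both meet this requirement. So only one step counts locally, however many channels there are, and it costs no more than the crossover in the scale-free problem.

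**Red spectra.** The preceding theorems allow any colour. The ratio of variances is far smaller when the spectra themselves decrease with frequency.

**Theorem 5.** *Let $a>1$. Suppose $S$ is real, locally absolutely continuous, and satisfies $0\le-\omega\,dS/d\omega\le aS$ on $(0,\infty)$, with $V_a<\infty$. Then, for any number of channels,*
$$
V_c\le(1+\sqrt2)^2\,a\,V_a. \tag{10}
$$
*Suppose further that $S$ is a finite sum $\sum_jA_j/p_j(|\omega|)$. Here each $A_j$ is a real positive semidefinite matrix, and each $p_j$ is a finite positive combination of powers $|\omega|^\sigma$ with $0\le\sigma\le a$. Then*
$$
V_c\le a\,V_a, \tag{11}
$$
*and the factor $a$ cannot be lowered.*

The second class contains correlated sums of white noise, scale-free noise and, for $a\ge2$, Lorentzians centred at zero frequency. Both bounds are approached by filters of the form (7). The proof, in Supplemental Information E, treats Eq. (7) as a function of the generator of dilations. For Eq. (10) it uses the numerical-range theorem of Crouzeix and Palencia [16].

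**Irreversible and rough data.** Suppose $wS_1\le S\le KwS_1$ for a positive scalar function $w$. By Eq. (1), a filter that achieves a given factor for $S_1$ achieves $K$ times that factor for $S$. So Theorems 1, 3 and 4 extend, with the extra factor $K$, to data that are only comparable to those considered above.

In particular, let complex data have spread at most $\alpha$ and satisfy $S\le\kappa S^\star$. Then $S_1=(S+S^\star)/2$ is reversible, has spread at most $\alpha$, and obeys
$$
\frac{2}{1+\kappa}S_1\le S\le\frac{2\kappa}{1+\kappa}S_1 .
$$
Hence $\Pi[S]\le\kappa\Lambda_*(\alpha)$.

A factor of order $\kappa$ is necessary. The data $S_{yy}=S_0=1$, $h_0=ib\operatorname{sgn}\omega$ have zero spread and $\kappa+\kappa^{-1}=2+4b^2$, and their price is $1+b^2\ge\kappa/4$.

**Conclusion.** Spectral slopes limit what is lost by filtering in real time. For one signal in uncorrelated noise, a scale-free signal-to-noise ratio is exactly the worst case. For reversible data with any number of channels, it remains the worst case asymptotically, and an explicit filter attains the optimal exponential rate. For red reversible spectra, the ratio of variances grows at most linearly with the largest exponent.

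We have not determined $\Lambda_*(\alpha)$ at finite $\alpha$, or the best constant in Eq. (10). Our results concern the present value of the signal. No such bound holds at a positive lead time, where the causal error can stay positive as the acausal error tends to zero.

# Supplemental Information

## A. Analysis on the strip

The variable $\zeta=\log z=u+iv$ maps the half plane onto the strip $\mathbb S=\{|v|<\pi/2\}$. Its two edges carry the frequencies $\omega=\pm e^u$. We write $S(u)$ and $h_0(u)$ for the values at $\omega=e^u$.

Seen from $t+iv$, harmonic measure has density
$$
P=\frac{\cos v}{2\pi(\cosh s\mp\sin v)} \tag{A1}
$$
at the boundary point $t+s\pm i\pi/2$. This density is even in $s$. We write $\mathbb E$ for the average against it.

We use the following standard facts [17].

- A Smirnov function satisfies $\log|f(t+iv)|\le\mathbb E\log|f|$. On the half plane, it belongs to $H^p$ if its boundary values are in $L^p$.
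- An analytic function on $\mathbb S$ that is $O(e^{c|u|})$ for some $c$ is a Smirnov function.
- A harmonic function of at most linear growth, continuous on the closed strip, is the average of its boundary values.

If $\Phi$ maps $\mathbb S$ conformally onto the disc and sends $t+iv$ to $0$, then $P=|\Phi'|/2\pi$ and $|\Phi'(t+iv)|=1/(2\cos v)$. Applying the last fact to $\log|\Phi'|$ gives
$$
\mathbb E\log P=-\log(4\pi\cos v). \tag{A2}
$$

Define
$$
q(\zeta)=\gamma+\frac4\pi\int_0^\zeta\arctan\big(\tanh(\xi/2)\big)\,d\xi,\qquad \tau(v)=q(iv).
$$
The function $\tau$ is real, even, and strictly decreasing on $[0,\pi/2]$. It vanishes at $\pi/2$, because $\int_0^{\pi/2}\operatorname{artanh}(\tan(v/2))\,dv=\mathcal C$.

Since $\tanh(\zeta/2)$ maps $\mathbb S$ onto the disc, $|\operatorname{Re}q'|\le1$ in $\mathbb S$, and $\operatorname{Re}q'=\operatorname{sgn}u$ on the edges. Hence $\operatorname{Re}q$ is the harmonic extension of $|u|$, and
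$$
|u|\le\operatorname{Re}q\le|u|+\gamma,\qquad \mathbb E|s|=\tau(v). \tag{A3}
$$
Finally, $q(\zeta)=\gamma+\zeta^2/\pi+O(\zeta^4)$. Laplace's method gives, as $m\to\infty$,
$$
\frac1{4\pi}\int_{-\pi/2}^{\pi/2}e^{m\tau(v)}dv\ \sim\ \frac1{4\pi}\int_{-\pi/4}^{\pi/4}\frac{e^{m\tau(v)}}{\cos v}dv\ \sim\ \frac{e^{\gamma m}}{4\sqrt m}. \tag{A4}
$$
The square of the last expression is the right side of Eq. (9).

## B. Proof of Theorems 1 and 2

*Condition (i) implies (ii).* Let $U$ be the harmonic extension to $\mathbb S$ of the $m$-Lipschitz function $\frac12\log\rho(e^u)$, placed on both edges. By translation invariance, $|\partial_uU|\le m$. Since $U$ is even in $v$, it has a harmonic conjugate $\tilde U$ that vanishes on the real line. The relation $\partial_v\tilde U=\partial_uU$ gives $|\tilde U|\le\pi m/2$. Thus $G=e^{U+i\tilde U}$ satisfies (ii).

*Sharpness.* Take $\rho=|\omega|^{-\alpha}$, and choose $h_\alpha$ real on the positive axis. Let $R$ be the outer function, positive on that axis, with $|R|^2=S_{yy}/S_0=(1+\rho)^2/\rho$. Then $\varphi=R(h_0-h_\alpha)$ is bounded.

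As $h$ ranges over causal filters, so does $g=R(h-h_\alpha)$, and Eq. (1) reads $S_{\varepsilon\varepsilon}/S_0=1+|\varphi-g|^2$. Nehari's theorem [18] gives
$$
\Lambda(\alpha)-1=\operatorname{dist}(\varphi,H^\infty)^2=\sup_{0\ne f\in H^2}\frac{\|P_-(\varphi f)\|^2}{\|f\|^2}. \tag{B1}
$$
Here norms are taken in $L^2(d\omega/2\pi)$, and $P_-$ projects onto the orthogonal complement of $H^2$.

Three restrictions on $f$ leave this supremum unchanged.

1. The operator commutes with $f(\omega)\mapsto f(-\omega)^\star$, so we may take $f$ invariant under this map. Then $|f|$ is even.
2. For an inner function $B$, $\|P_-(B\varphi f)\|=\|P_-(BP_-(\varphi f))\|\le\|P_-(\varphi f)\|$. So we may replace $f$ by its outer factor.
3. We may multiply $f$ by the outer function $\exp[-\eta(z^{1/2}+z^{-1/2})]$, which tends boundedly to $1$ as $\eta\to0$.

For such $f$, choose the colour so that $S_0=|f|^2$. Both $S_{xx}=(1+\rho)S_0$ and $S_{nn}=(1+\rho^{-1})S_0$ are then integrable. Since $f$ is outer, the square-integrable products $gf$ are exactly the elements of $H^2$. Therefore
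$$
V_a=\|f\|^2,\qquad V_c=\|f\|^2+\|P_-(\varphi f)\|^2 .
$$
By Eq. (B1), $V_c/V_a$ comes arbitrarily close to $\Lambda(\alpha)$. This completes the proof of Theorem 1. ∎

*Proof of Theorem 2.* Put $m=1+|c|$ and $\Psi=z^{c/m}Y^{-1/m}$, using principal powers. Kato's theorem [19] states that if $A+A^\dagger\ge0$ and $0<\theta\le1$, the numerical range of $A^\theta$ lies in the sector $|\arg|\le\pi\theta/2$. Apply it to $A=Y^{-1}$ and $\theta=1/m$. Since $|\arg z^{c/m}|\le\pi|c|/(2m)$, we get $\Psi+\Psi^\dagger\ge0$. The eigenvalues of $\Psi$ lie in the open right half plane, and $\Psi^{-m}=G$.

Set $h=h_\alpha(\Psi)$, which commutes with $G$. Von Neumann's inequality for matrix-valued functions [20] bounds $\|J_\alpha(\Psi)\|$ by the supremum of $\|J_\alpha\|$ over the half plane. So $h$ is bounded, and the block row $B=(1-h,\ hG^{-1})$ satisfies
$$
\|(1+G^\dagger G)^{1/2}B\|^2\le\Lambda(\alpha),\qquad\text{that is,}\qquad BB^\dagger\le\Lambda(\alpha)(1+G^\dagger G)^{-1}.
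$$
The error of $h$ has spectral matrix $wGBB^\dagger G^\dagger$. That of the acausal filter is $wG(1+G^\dagger G)^{-1}G^\dagger$. The theorem follows. ∎

## C. Proof of Theorem 3

Let $\mathbf e$ be the first coordinate vector. Then $S_0=1/(\mathbf e^TS^{-1}\mathbf e)$, and $e_0=(1,-h_0)$ equals $S_0S^{-1}\mathbf e$. Differentiating in $u$ gives $S_0'=e_0^TS'e_0$.

Choose the colour so that $S_0=1$. Then $e_0^TS'e_0=0$, so the interval in Eq. (6) contains zero. Hence there is a measurable $\delta(u)\in[0,\alpha]$ with $-\delta S\le S'\le(\alpha-\delta)S$. Integrating each quadratic form gives, for $u<u'$,
$$
e^{-\int_u^{u'}\delta}\,S(u)\le S(u')\le e^{\int_u^{u'}(\alpha-\delta)}\,S(u). \tag{C1}
$$

For any $u,u'$, the matrix $A=S(u')^{-1/2}S(u)S(u')^{-1/2}$ therefore has condition number at most $K=e^{\alpha|u-u'|}$. Kantorovich's inequality [21] states that $(\xi^TA\xi)(\xi^TA^{-1}\xi)\le(1+K)^2/4K$ for every unit vector $\xi$. Take $\xi=S(u')^{-1/2}\mathbf e$, for which $\xi^TA^{-1}\xi=1$. The result is
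$$
e_0(u')^TS(u)\,e_0(u')\le\cosh^2m(u-u'). \tag{C2}
$$

In particular $e_0(u)=O(e^{m|u|})$. So
$$
e(\zeta)=\int k(\zeta-u')\,e_0(u')\,du'
$$
is analytic in $\mathbb S$, continuous on its closure, and $O(e^{m|u|})$. It is therefore causal. By Cauchy's theorem its first component is $1$, so $e=(1,-h)$ with $h$ given by Eq. (7).

By reversibility, both edges carry the same matrix $S(u)$. The triangle inequality in the norm defined by $S(u)$, together with Eq. (C2), gives Eq. (8).

For the Gaussian of variance $\pi/\alpha$, we have $|k(t+i\pi/2)|=e^{\pi\alpha/8}k(t)$ and $\int k(t)\cosh(mt)\,dt=e^{\pi\alpha/8}$. The bound is thus $e^{\pi\alpha/2}$.

The second kernel is
$$
k(\zeta)=\frac{e^{-mq(\zeta)}}{\mathcal N\cosh^2(\zeta/2)},\qquad \mathcal N=\int_{\mathbb R}\frac{e^{-mq(u)}}{\cosh^2(u/2)}du\sim\frac{\pi e^{-\gamma m}}{\sqrt m}. \tag{C3}
$$
It has the required decay by Eq. (A3). On the edges, $|k|=2e^{-m|t|}/(\mathcal N\cosh t)$. The integral in Eq. (8) is therefore
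$$
\frac1{\mathcal N}\int\frac{1+e^{-\alpha|t|}}{\cosh t}dt\sim\sqrt m\,e^{\gamma m}.
$$
Squaring gives the last assertion. ∎

## D. Proof of Theorem 4

Since $\Lambda\le\Lambda_*$, it suffices to bound $\Lambda$ from below and $\Lambda_*$ from above.

### 1. Lower bound

Let $\Theta$ equal $1$ for $u<0$ and $0$ for $u>0$. Equations (3) and (4) give $|h_\alpha-\Theta|\le\sqrt{\Lambda(\alpha)}\,e^{-m|u|}$ throughout $\mathbb S$.

Put $F=e^{mq}/(2\cosh^2(\zeta/2))$. By Eq. (A3), $F\cdot(h_\alpha-\Theta)=O(e^{-|u|})$, and $|F|=e^{m|u|}/\cosh u$ on the edges. Apply Cauchy's theorem to $F\cdot(h_\alpha-\Theta)$ on each half of the strip, and add. The terms in $h_\alpha$ cancel on the common vertical side, leaving
$$
\Big|\int_{-\pi/2}^{\pi/2}F(iv)\,dv\Big|\le\int_{\partial\mathbb S}|F|\,|h_\alpha-\Theta|\,|d\zeta|\le2\pi\sqrt{\Lambda(\alpha)}.
$$
Since $F(iv)\ge e^{m\tau(v)}/2$, Eq. (A4) gives $\sqrt{\Lambda(\alpha)}\ge(1-o(1))\,e^{\gamma m}/(4\sqrt m)$.

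### 2. Reduction to steps

Take reversible data of spread at most $\alpha$, normalized as in Section C. Write $|\xi|_u^2=\xi^\dagger S_{yy}(u)\xi$. Equation (1) becomes $S_{\varepsilon\varepsilon}[h]=1+|h-h_0|_u^2$.

The Wiener–Masani theorem [22] states that a bounded positive matrix weight with log-integrable determinant is $R_1^\dagger R_1$, where $R_1\in H^\infty$ and $\det R_1$ is outer. By Eq. (C1), it applies to $e^{-\alpha|u|}S_{yy}$. So $R=e^{mq}R_1$ satisfies $R^\dagger R=S_{yy}$ on the edges and $R=O(e^{m|u|})$ in $\mathbb S$, and $R^{-1}$ is causal.

Let $\chi$ be a filter from Theorem 3, so that $R(h_0-\chi)$ is bounded on the edges. Every filter $\chi+R^{-1}p$ with $p\in H^\infty$ is causal. The Hahn–Banach duality between $L^\infty/H^\infty$ and $H^1$ [17] holds with the same proof for $\mathbb C^d$-valued functions. It gives
$$
\sqrt{\Pi[S]-1}\le\sup_g\Big|\int_{\partial\mathbb S}F\,(h_0-\chi)\,d\zeta\Big|,\qquad F=g^TR. \tag{D1}
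$$
Here $g$ ranges over analytic $\mathbb C^d$-valued functions, continuous on the closed strip, with Gaussian decay and $\int_{\partial\mathbb S}|g|\,|d\zeta|=1$. These test functions suffice: transfer polynomial differentials from the disc, multiply by $e^{-\eta\zeta^2}$, and let $\eta\to0$. On the edges,
$$
|F\xi|\le|g|\,|\xi|_u. \tag{D2}
$$

Fix $g$, and put
$$
\ell=\alpha^{-2/3},\qquad t_\pm=t\pm\ell/2,\qquad\Delta(t)=h_0(t_+)-h_0(t_-).
$$
For $\theta\in[0,\ell)$, divide the real line at the points $t_j=\theta+j\ell$. On each interval, replace $h_0$ by its value at the midpoint. By Eqs. (C2) and (D2), the integral in Eq. (D1) changes by at most $e^{\alpha\ell}$.

Now apply Cauchy's theorem on each rectangle $t_j<u<t_{j+1}$ and sum over $j$. The Gaussian decay of $g$ justifies the sum. The function $\chi$ cancels on the vertical sides, and only the jumps $\Delta(t_j)$ remain. Averaging over $\theta$ gives
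$$
\Big|\int_{\partial\mathbb S}F(h_0-\chi)\,d\zeta\Big|\le e^{\alpha\ell}+\frac1\ell\int_{-\pi/2}^{\pi/2}\int_{\mathbb R}|F(t+iv)\Delta(t)|\,dt\,dv. \tag{D3}
$$
For fixed $t$, the scalar function $F(\zeta)\Delta(t)$ is bounded and analytic. By Eq. (D2),
$$
|F(t+iv)\Delta(t)|\le\exp\big(\mathbb E\log|g|\big)\,\exp\big(\mathbb E\log|\Delta(t)|_{t+s}\big). \tag{D4}
$$

### 3. The cost of a step

By Eqs. (1) and (C1),
$$
|\Delta(t)|_{t_+}^2\le e_0(t_-)^TS(t_+)e_0(t_-)\le\exp\int_{t_-}^{t_+}(\alpha-\delta).
$$
In the same way, $|\Delta(t)|_{t_-}^2\le\exp\int_{t_-}^{t_+}\delta$. Another use of Eq. (C1) gives, for $s\ge\ell/2$,
$$
|\Delta(t)|_{t+s}^2\le\exp\int_{t_-}^{t+s}(\alpha-\delta),\qquad|\Delta(t)|_{t-s}^2\le\exp\int_{t-s}^{t_+}\delta .
$$
The two exponents add to $2\alpha s-D_t(s)$, where
$$
D_t(s)=\int_{t_+}^{t+s}\delta+\int_{t-s}^{t_-}(\alpha-\delta)
$$
is nonnegative and nondecreasing in $s$. For $|s|\le\ell/2$, Eq. (C1) gives $\log|\Delta(t)|_{t+s}\le\alpha\ell$.

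Fix $L\ge1$ and take $\alpha\ge1$. Harmonic measure is even in $s$, so we may pair $s$ with $-s$. Using $\mathbb E|s|=\tau(v)$, we obtain
$$
\mathbb E\log|\Delta(t)|_{t+s}\le m\tau(v)-\tfrac14D_t(L)\,\mathbb E\,1_{|s|\ge L}+\alpha\ell\,\mathbb E\,1_{|s|\le\ell/2}. \tag{D5}
$$
For $|v|\le\pi/4$, Eq. (A1) bounds the right side by
$$
m\tau(v)-c_LD_t(L)+C\alpha\ell^2, \tag{D6}
$$
where $C$ is absolute and $c_L>0$ depends only on $L$.

### 4. Neighbouring steps exclude each other

Suppose $\ell\le t'-t\le L$. On the interval $[t+\ell/2,\,t'-\ell/2]$, the quantity $D_t(L)$ integrates $\delta$, while $D_{t'}(L)$ integrates $\alpha-\delta$. Hence
$$
D_t(L)+D_{t'}(L)\ge\alpha(t'-t-\ell).
$$
So within any interval $I$ of length $L$, the set where $c_LD_t(L)\le r$ has diameter at most $\ell+2r/(c_L\alpha)$. Integrating its measure against $e^{-r}dr$ gives
$$
\frac1\ell\int_Ie^{-c_LD_t(L)}dt\le1+\frac2{c_L\alpha\ell}.
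$$
Fix $\epsilon>0$. Tile the line by intervals of length $L$, one of them centred at a given point $u$. Summing a geometric series gives
$$
\frac1\ell\int_{\mathbb R}e^{-c_LD_t(L)-\epsilon|t-u|}dt\le\Big(1+\frac2{c_L\alpha\ell}\Big)\Big(1+\frac1{\sinh(\epsilon L/2)}\Big). \tag{D7}
$$

### 5. Summing the steps

Apply Jensen's inequality to $|g|e^{-\epsilon|s|}/P$. By Eqs. (A2) and (A3),
$$
\exp(\mathbb E\log|g|)\le\frac{e^{\epsilon\gamma}}{4\pi\cos v}\int_{\partial\mathbb S}|g(\zeta)|\,e^{-\epsilon|\operatorname{Re}\zeta-t|}\,|d\zeta| .
$$
Combine this with Eqs. (D4), (D6) and (D7). The region $|v|\le\pi/4$ contributes to Eq. (D3) at most
$$
e^{C\alpha\ell^2+\epsilon\gamma}\Big(1+\frac2{c_L\alpha\ell}\Big)\Big(1+\frac1{\sinh(\epsilon L/2)}\Big)\,\frac1{4\pi}\int_{-\pi/4}^{\pi/4}\frac{e^{m\tau(v)}}{\cos v}dv .
$$

For $|v|>\pi/4$, use Eq. (D5) together with $\int\exp(\mathbb E\log|g|)\,dt\le\int\mathbb E|g|\,dt\le1$. This region contributes at most $(\pi/2\ell)\,e^{m\tau(\pi/4)+\alpha\ell}$. Since $\tau(\pi/4)<\gamma$ and $\alpha\ell=\alpha^{1/3}$, both this term and the first term of Eq. (D3) are $o(e^{\gamma m}/\sqrt m)$.

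None of these bounds depends on $g$, $S$ or $d$. As $\alpha\to\infty$, we have $\alpha\ell\to\infty$ and $\alpha\ell^2\to0$. Equation (A4) therefore gives
$$
\limsup_{\alpha\to\infty}\ 4\sqrt m\,e^{-\gamma m}\sqrt{\Lambda_*(\alpha)-1}\le e^{\epsilon\gamma}\Big(1+\frac1{\sinh(\epsilon L/2)}\Big).
$$
Let $L\to\infty$ and then $\epsilon\to0$. Together with the lower bound, this proves Eq. (9). ∎

## E. Proof of Theorem 5

### 1. The kernel

Let $\Sigma=\{s:-\frac12\le\operatorname{Re}s\le\frac{a-1}2\}$. Let $\Sigma_\eta$ be the open strip obtained by widening it by $\eta>0$ on each side.

Let $U_\eta$ be the harmonic extension to $\Sigma_\eta$ of the boundary values $\log\cosh(\pi\operatorname{Im}s)$. By convexity, $U_\eta(s)\ge\log\cosh(\pi\operatorname{Im}s)$. To evaluate $U_\eta(0)$, use
$$
\log\cosh\pi t=\int_0^\infty\frac{1-\cos2rt}{r\sinh r}\,dr .
$$
The harmonic extension of $\cos(2r\operatorname{Im}s)$ takes the value $\cosh((a/2-1)r)/\cosh((a/2+2\eta)r)$ at $s=0$. Monotone convergence and Frullani's integral give
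$$
\lim_{\eta\to0}U_\eta(0)=\int_0^\infty\frac{\tanh(ar/2)-\tanh(r/2)}r\,dr=\log a .
$$

Let $Q$ be analytic in $\Sigma_\eta$, real on the real axis, with $|Q|^2=e^{U_\eta}$. Put $M(s)=e^{\eta s^2}Q(0)/Q(s)$. Then $M(0)=1$, and $M$ has Gaussian decay. Moreover,
$$
\sup_\Sigma|M(s)|^2\cosh(\pi\operatorname{Im}s)\le N_\eta:=e^{U_\eta(0)+\eta a^2},\qquad N_\eta\to a\ \text{ as }\eta\to0. \tag{E1}
$$

Define the entire function $k(\zeta)=(2\pi i)^{-1}\int_{i\mathbb R}M(s)e^{s\zeta}ds$. Shifting the contour shows that $k(t+iv)=O(e^{\sigma t})$ for each real $\sigma\in\Sigma_\eta$, uniformly in $|v|\le\pi/2$. Fourier inversion gives
$$
\int k(t+iv)\,e^{-st}dt=M(s)\,e^{isv},\qquad s\in\Sigma. \tag{E2}
$$

### 2. The filter

We now keep the original colour. Let $\mathcal H$ be the Hilbert space of $\mathbb C^{d+1}$-valued functions with
$$
\|f\|^2=\frac1\pi\int f(u)^\dagger S(u)f(u)\,e^u\,du .
$$
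Then $\|e_0\|^2=V_a$. The hypothesis gives $S(u)\ge\min(1,e^{-au})\,S(u{=}0)$, so $\int|e_0|^2\min(e^u,e^{(1-a)u})\,du<\infty$.

By the Cauchy–Schwarz inequality, $e(\zeta)=\int k(\zeta-u')e_0(u')\,du'$ is analytic in $\mathbb S$, continuous on its closure, and $O(e^{-u/2}+e^{(a-1)u/2})$. Its first component is $1$ by Eq. (E2). So $e=(1,-h)$ for a causal filter $h$, and reversibility gives
$$
V_c\le\tfrac12\big(\|K_+e_0\|^2+\|K_-e_0\|^2\big),\qquad K_\pm=\int k(t\pm i\pi/2)\,T_{-t}\,dt, \tag{E3}
$$
where $(T_tf)(u)=f(u+t)$.

### 3. Proof of Eq. (10)

For $t\ge0$, the hypothesis gives
$$
e^{-t}\|f\|^2\le\|T_tf\|^2\le e^{(a-1)t}\|f\|^2 .
$$
So $T_t$ is a strongly continuous group whose generator $\mathcal A$ has numerical range in $\Sigma$.

Let $P_n$ be the orthogonal projections onto increasing finite-dimensional subspaces whose union is a core for $\mathcal A$. The bounded operators $\mathcal A_n=P_n\mathcal AP_n$ also have numerical range in $\Sigma$, because $0\in\Sigma$. Hence $\|e^{t\mathcal A_n}\|\le\max(e^{-t/2},e^{(a-1)t/2})$. By the Trotter–Kato theorem [23], $e^{t\mathcal A_n}\to T_t$ strongly for every real $t$.

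Consider the column
$$
\mathcal M(s)=\frac{M(s)}{\sqrt2}\begin{pmatrix}e^{i\pi s/2}\\e^{-i\pi s/2}\end{pmatrix},\qquad\|\mathcal M(s)\|^2=|M(s)|^2\cosh(\pi\operatorname{Im}s).
$$
By Eq. (E2) and dominated convergence, $\mathcal M(\mathcal A_n)$ converges strongly to $(K_+,K_-)^T/\sqrt2$.

The Crouzeix–Palencia theorem [16] states that, for a bounded operator $A$ and a matrix-valued function $\mathcal M$ analytic near the closure of its numerical range, $\|\mathcal M(A)\|$ is at most $1+\sqrt2$ times the supremum of $\|\mathcal M\|$ on that range. Equations (E1) and (E3) therefore give $V_c\le(1+\sqrt2)^2N_\eta V_a$. Letting $\eta\to0$ proves Eq. (10).

### 4. Proof of Eq. (11)

For a scalar function $f$, write $\|f\|_p^2=\int|f|^2e^u\,du/p(e^u)$. If $p$ is a positive multiple of $\omega^\sigma$ with $0\le\sigma\le a$, then Plancherel's theorem on the line $\operatorname{Re}s=(\sigma-1)/2$, with Eqs. (E1) and (E2), gives
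$$
\tfrac12\big(\|K_+f\|_p^2+\|K_-f\|_p^2\big)\le N_\eta\|f\|_p^2. \tag{E4}
$$

Now let $p=\sum_ip^{(i)}$ be a sum of such terms. Split $f=\sum_if_i$ with $f_i=fp^{(i)}/p$, so that $\|f\|_p^2=\sum_i\|f_i\|_{p^{(i)}}^2$. For any functions $g_i$, the Cauchy–Schwarz inequality gives $\|\sum_ig_i\|_p^2\le\sum_i\|g_i\|_{p^{(i)}}^2$. Taking $g_i=K_\pm f_i$ shows that Eq. (E4) holds for $p$.

Apply Eq. (E4) with $p=p_j$ to each component of $A_j^{1/2}e_0$, and sum over components and over $j$. By Eq. (E3), $V_c\le N_\eta V_a$. Letting $\eta\to0$ proves Eq. (11).

For sharpness, take $y=x+n$ with uncorrelated $x,n$, where $S_{xx}=|\omega|^{-a}$ and $S_{nn}=1$. Then $V_a=1/(a\sin(\pi/a))$. Replacing $S_{xx}$ by the smaller integrable spectrum $1/(\epsilon+|\omega|^a)$ cannot increase $V_c$. For such a signal in unit white noise, the Yovits–Jackson formula [4,5] gives the causal error as $\int\log(1+S_{xx})\,d\omega/2\pi$. Letting $\epsilon\to0$ gives
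$$
V_c\ge\int\log(1+|\omega|^{-a})\frac{d\omega}{2\pi}=\frac1{\sin(\pi/a)}=aV_a .
$$
This completes the proof of Theorem 5. ∎
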